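# On the Order-Optimality of Nonlinear Gauss–Seidel Iterations for a Class of Large Sparse M-Functions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Two classical hypotheses guarantee the global convergence of the nonlinear Gauss–Seidel iteration for a system $Fx=z$ in $R^n$:

$$F \text{ has a continuous, symmetric, uniformly positive definite derivative;} \tag{1.1}$$

$$F \text{ is a continuous, surjective } M\text{-function.} \tag{1.2}$$

The first result is due to Schechter (1962). The second is due to Rheinboldt (1970), and it covers the difference equations of Bers (1953) and networks of the kind studied by Duffin (1948). In both cases the convergence may be slow. If a sweep contracts distances by a factor $q$ near one, then an initial error of one is reduced to $\epsilon$ in about

$$k=\frac{\log(1/\epsilon)}{1-q} \tag{1.3}$$

sweeps, that is, after $nk$ visits to individual equations. The question is how much of this work can be saved by a better method.

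For several important kinds of sparse systems, nearly all evaluations can be saved. An affine system is known completely after $O(n)$ evaluations of single components. Dong, Jiang, Lee, Padmanabhan, and Ye (2022) showed that a sum of $n$ convex functions, each of a few variables, can be minimized with a logarithmic number of evaluations per term. This applies to systems (1.1) with a potential of that form, and also to sparse Bellman equations. For nonconvex systems of type (1.2), policy iteration combined with multigrid performs well in experiments [see, e.g., Akian and Detournay (2012)]. One might therefore expect a similar general result for sparse $M$-functions.

We prove that there is none. Consider the $M$-functions $Fx=x-Tx$ for which $T$ is isotone and nonexpansive in the maximum norm, each component of $T$ depends on only two variables, and the Gauss–Seidel sweep contracts by the factor $q$. For $q\geq 3/4$, $\epsilon\leq 1/4$, and $n\geq k^3\log^2k$, **every method needs at least $cnk$ component evaluations in the worst case, where $c>0$ is an absolute constant.** The method may be adaptive and randomized, it may use derivatives, and its arithmetic is free. On this class, therefore, the Gauss–Seidel process is optimal up to a constant factor.

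Earlier lower bounds for contractions count evaluations of the whole mapping. This is so in the theory presented by Sikorski (2001) and in the recent preprint arXiv:2612.31196, where no sparsity is imposed. It is also so for the bounds on value iteration of Goyal and Grand-Clément (2023) and Lee and Ryu (2023), which concern methods confined to the span of earlier residuals. Such bounds cannot be multiplied by $n$. For instance, a linear chain may require many residual steps and yet only $O(n)$ component evaluations. To my knowledge, no lower bound of order $nk$ has been given before. Some condition on the size of $n$ is necessary, since Chen, Li, and Yannakakis (2024) find fixed points of maximum-norm contractions with a number of evaluations polynomial in $n$ and $\log(1/((1-q)\epsilon))$.

Section 2 defines the classes of mappings and the measure of cost. Section 3 treats a combinatorial search problem, and in Section 4 this problem is built into an $M$-function. This gives the stated result, as well as a companion result for the Jacobi process in which a logarithmic factor may be lost. Section 5 concerns nearest-neighbor systems on lattices of dimension $d\geq3$, for which we obtain a bound whose exponent tends to the optimal one as $d$ grows.

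## 2. SPARSE M-FUNCTIONS AND THE COST OF THEIR SOLUTION

Throughout, $R^n$ carries the componentwise ordering and the maximum norm, and $e=(1,\dots,1)^T$. A mapping is *isotone* if it preserves the ordering, and *nonexpansive* if it has Lipschitz constant one. Following Rheinboldt (1970), $F$ is an *$M$-function* if each $f_i$ is antitone in every $x_j$ with $j\neq i$, and if $Fx\leq Fy$ implies $x\leq y$. Constants, including those in $O$-terms, are absolute except in Section 5.

**DEFINITION 2.1.** Let $w\geq2$ and $0<q<1$. Consider $F=I-T$, where $T:R^n\to R^n$ is isotone and nonexpansive, and each component $t_i$ depends on at most $w$ variables, none of which is $x_i$. The *Gauss–Seidel sweep* $y=G_zx$ for the system $Fx=z$ is given by

$$y_i=z_i+t_i(y_1,\dots,y_{i-1},x_i,\dots,x_n),\qquad i=1,\dots,n. \tag{2.1}$$

The class $\mathscr G_w(n,q)$ consists of those $F$ for which every $G_z$ has Lipschitz constant $q$ and the solution $x^*$ of $Fx=0$ satisfies $\|x^*\|\leq1$. The subclass $\mathscr D_w(n,q)$ consists of those members for which $T$ itself has Lipschitz constant $q$.

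The last condition is a nonlinear form of strict diagonal dominance. It says that the Jacobi process contracts by the factor $q$, and by induction on $i$ it implies the condition on $G_z$.

**LEMMA 2.2.** *Every $F\in\mathscr G_w(n,q)$ is a continuous, surjective $M$-function.*

*Proof.* Continuity and off-diagonal antitonicity are clear. The solutions of $Fx=z$ are the fixed points of the contraction $G_z$. Hence $F$ is bijective, and $F^{-1}z=\lim_{\nu\to\infty}G_z^\nu0$. Since $G_zx$ is isotone in both $x$ and $z$, the inverse is isotone. ∎

Note also that $F(x+te)$ is isotone in $t$. This is the response condition of Rheinboldt (1970), with the identity as test function.

**DEFINITION 2.3.** A *method* for a class $\mathscr F$ of such mappings is an adaptive, possibly randomized procedure. It is given $n$, $q$, $\epsilon$, and the variables on which each $t_i$ may depend. In one *evaluation* it chooses $i$ and $x$ and obtains the germ of $t_i$ at $x$, and thus the value and all derivatives that exist. For every $F\in\mathscr F$ it must return, with probability at least $2/3$, a point within distance $\epsilon$ of $x^*$. The infimum over all methods of the worst-case expected number of evaluations is denoted by $\operatorname{cost}(\mathscr F,\epsilon)$.

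Solving the $i$-th equation for $x_i$ takes one evaluation. Relaxation in any order, Newton and secant methods, and multilevel methods are all covered, provided that they learn about $F$ only through evaluations.

**LEMMA 2.4.** *For $0<\epsilon<1$ and $k$ given by* (1.3),

$$n/3\leq\operatorname{cost}(\mathscr D_w(n,q),\epsilon)\leq\operatorname{cost}(\mathscr G_w(n,q),\epsilon)\leq n\lceil k\rceil .$$

*Proof.* After $\nu$ sweeps from the origin the error is at most $q^\nu\leq\exp(-\nu(1-q))$, which gives the upper bound. For the lower bound, let the $t_i$ be independent random constants $\pm1$. If $t_i$ is not evaluated, its sign is missed with probability at least $1/2$. Hence each $t_i$ must be evaluated with probability at least $1/3$. ∎

For comparison, suppose that $F\in\mathscr D_2(n,q)$ and that all $t_i$ are convex. With $\kappa=1/(1-q)$, form the convex function

$$\Psi(x)=\sum_{i=1}^n\big[x_i+2n\kappa\max(t_i(x)-x_i,0)\big].$$

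If $v$ is the largest of the $n$ maxima, then $F(x+\kappa ve)\geq0$, and so $x+\kappa ve\geq x^*$. Therefore

$$\Psi(x)-\Psi(x^*)\geq\sum_i(x_i-x_i^*+\kappa v)+n\kappa v\geq\|x-x^*\|.$$

Dong et al. (2022) minimize a sum of $n$ convex terms, each with Lipschitz constant $\Lambda$ and boundedly many variables, to within $\delta\Lambda R$ by $O(n\log(n/\delta))$ subgradient evaluations of single terms. Here $R$ bounds the initial Euclidean distance to a minimizer. Thus $O(n\log(n\kappa/\epsilon))$ evaluations suffice in the convex case, and the examples below have to be nonconvex.

## 3. A SEARCH PROBLEM AND ITS COST

A proposed solution of $Fx=0$ can be checked by one evaluation of each component. We therefore need a problem whose answer is much easier to certify than to find, and in which different certificates contradict each other. For the background of such problems see Kothari, Racicot-Desloges, and Santha (2015).

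Our starting point is the pointer construction of Göös, Pitassi, and Watson (2015), in which one unmarked column points to a mark in every other column. Randomized versions were given by Ambainis et al. (2017), and a related device by Aaronson, Ben-David, and Kothari (2016). We conceal the pointers by the coset coding of Ozarow and Wyner (1984), which avoids logarithmic losses. We then superimpose $m$ such problems on one set of registers in such a way that their certificates use different registers.

Fix integers $m\geq20$ and $L\geq1$, and let $a>1$ be the least power of two with

$$a\geq4m\log_2a. \tag{3.1}$$

Then $a=O(m\log m)$, and $g=2m\log_2a$ is at most $a/2$. Choose a $g\times a$ matrix $P$ over the field with two elements such that every nontrivial combination of its rows has more than $a/10$ nonzero entries. Such a matrix exists: at most $2^{0.47a}$ words have weight $\leq a/10$, so a random matrix fails with probability at most $2^{g+0.47a-a}<1$.

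If a word $c$ is uniformly distributed on a coset $\{Pc=b\}$, then a sum of its coordinates is unbiased unless the coefficient vector lies in the row space of $P$. Consequently,

$$\text{any set of at most } a/10 \text{ coordinates of } c \text{ is uniformly distributed.} \tag{3.2}$$

From now on binary digits are written as signs $\pm1$.

There are $2m$ *columns* $j$. Each contains $a$ *flag registers* and $a$ *code registers*, both numbered by rows $r=1,\dots,a$. A *table* assigns a sign $\xi(\theta,\alpha)$ to every *stage* $\theta=1,\dots,m$ and every register $\alpha$.

**DEFINITION 3.1.** Let $j_1,\dots,j_m$ be distinct columns, and for each column $j$ let $r_{1j},\dots,r_{mj}$ be distinct rows. A table is *admissible* with these data if the following hold at each stage $\theta$:

(a) The flag in column $j$ and row $r$ is $-1$ exactly when $j\neq j_\theta$ and $r=r_{\theta j}$.

(b) The word $c$ in the code registers of column $j_\theta$ satisfies $Pc=b$, where $b$ lists the $2m$ rows $r_{\theta j}$ in binary notation.

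A random admissible table is drawn as follows. The sequence $(j_\theta)$ and the $2m$ sequences of rows are chosen uniformly and independently. All code words are then chosen independently and uniformly, subject only to (b).

Each entry of the table is next hidden among $L$ signs. Choose independent uniform indices $l(\theta,\alpha)\in\{1,\dots,L\}$. Set $\zeta(\theta,\alpha,l)=\xi(\theta,\alpha)$ for $l=l(\theta,\alpha)$, and $\zeta(\theta,\alpha,l)=-1$ otherwise. Then

$$\xi(\theta,\alpha)=\max_l\zeta(\theta,\alpha,l). \tag{3.3}$$

The following elementary fact will be used twice.

**LEMMA 3.2.** *Let $X$ be uniformly distributed in a set of $s$ elements. Suppose that a fixed list of distinct elements is probed in order until $X$ is met or the list ends. Then the probability of meeting $X$ is at most $2/s$ times the expected number of probes.*

*Proof.* For a list of length $t$ the probability is $t/s$, and the expected number of probes is $\sum_{\nu=0}^{t-1}(1-\nu/s)\geq t/2$. ∎

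**THEOREM 3.3.** *Suppose that a randomized procedure reads signs $\zeta(\theta,\alpha,l)$ adaptively and finds $(j_1,\dots,j_m)$ with probability at least $2/3$ under this distribution. Then the expected number $Q$ of signs read is at least $am^2L/1120$.*

*Proof.* We regard the procedure as a random decision tree which reads no sign twice. It may be assumed to be defined on all inputs, admissible or not.

(1) We first convert it into a procedure that reads the table $\xi$. The new procedure draws the indices $l(\theta,\alpha)$ itself. It reads $\xi(\theta,\alpha)$ when the sign with this index is requested, and answers all other requests by $-1$.

Fix all random choices except one index $l(\theta,\alpha)$. Until this index is met, the requests belonging to $(\theta,\alpha)$ follow a fixed list. By Lemma 3.2, summed over $(\theta,\alpha)$, the expected number of table entries read is at most $2Q/L$. It remains to show that this number is at least $am^2/560$.

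(2) Fix a stage $\theta$, and condition on the procedure's own random choices and on all data of the other stages. Then $j_\theta$ is uniform in a set $J$ of $m+1$ columns. Independently of this and of each other, the rows $r_{\theta j}$ are uniform in sets of $a-m+1\geq a/2$ elements. Let $\mathsf P_j$ be the law of stage $\theta$ when $j_\theta=j$. Let $\mathsf P_0$ be the auxiliary law in which every column has the flag $-1$ at its row $r_{\theta j}$, and all code words are uniform and independent of the rows.

Stop the procedure if it attempts to read more than $t=am/280$ entries of stage $\theta$. Say that a read in this stage *opens* column $j$ if it is a read of the flag in row $r_{\theta j}$ of that column, or if it raises the number of code entries read there above $a/10$. By (3.2), the run has the same law under $\mathsf P_j$ and $\mathsf P_0$, up to and including the choice of the first read that opens column $j$. Hence, for the stopped procedure,

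$$\mathsf P_j(\text{it names } j \text{ for stage }\theta)\leq\mathsf P_0(\text{it opens } j)+\mathsf P_0(\text{it names } j\text{ for stage }\theta). \tag{3.4}$$

Under $\mathsf P_0$, at most $10t/a$ columns are opened through code entries. By Lemma 3.2, the expected number opened through flags is at most $4t/a$. Since $14t/a=m/20$, the average of (3.4) over $j\in J$ is at most

$$\frac{m/20+1}{m+1}\leq\frac1{10}.$$

(3) Now remove the conditioning. The unstopped procedure names $j_\theta$ correctly with probability at least $2/3$. It therefore reads more than $t$ entries of stage $\theta$ with probability at least $2/3-1/10>1/2$. Summation over the stages gives an expected number of at least $mt/2=am^2/560$. ∎

There are $4am^2L$ signs in all, so a fixed fraction of them must be read.

## 4. OPTIMALITY OF THE GAUSS–SEIDEL AND JACOBI PROCESSES

We shall store the $m$ signs $\zeta(\cdot,\alpha,l)$ in a single function of one variable. The remaining equations will be known in advance. At the solution, they will supply each such function with the argument at which its relevant sign is stored.

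Let $0<p<1$, and define the *levels*

$$H_\theta=\tfrac12p^{\theta-1},\quad\theta=1,\dots,m;\qquad H_\infty=0.$$

For an admissible table, let $\theta_j$ be the stage $\theta$ with $j_\theta=j$, and let $\theta_j=\infty$ if there is none. Assign to each register $\alpha$ of column $j$ a stage $\tau_\alpha$ as follows. If $\alpha$ is the flag register in row $r_{\theta j}$ for some $\theta<\theta_j$, then $\tau_\alpha=\theta$. In all other cases $\tau_\alpha=\theta_j$. The *signature* of the table is the vector $s$ with components

$$s_\alpha=\xi(\tau_\alpha,\alpha)H_{\tau_\alpha}, \tag{4.1}$$

where $s_\alpha=0$ if $\tau_\alpha=\infty$.

By a *circuit* we mean a finite acyclic network in which every node other than an input computes an isotone, nonexpansive function of its predecessors. Unless stated otherwise, a node has at most two predecessors. The *depth* of a node is the length of the longest path to it from an input.

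The next lemma is the main step. It shows that on signatures a circuit can double the positive and negative parts of every component, although the circuit is nonexpansive.

**LEMMA 4.1.** *There is a circuit with $O(a^2m)$ nodes and depth $O(\log m)$, whose underlying network does not depend on $p$, with the following properties. If its input is $(s,-s)$, where $s$ is the signature of an admissible table, then all its values lie in $[-1,1]$, and designated nodes have the values $\pm u_\alpha$ and $\pm v_\alpha$, where*

$$u_\alpha=s_\alpha+|s_\alpha|,\qquad v_\alpha=s_\alpha-|s_\alpha|. \tag{4.2}$$

*Moreover, there are nodes $E_{\theta j}$ with $E_{\theta j}\geq H_\theta$ if $j=j_\theta$, and $E_{\theta j}\leq-H_\theta$ otherwise.*

*Proof.* We may use changes of sign freely. In fact, give every node a twin which carries the negative value. If the node computes $f(x)$, its twin computes $-f(-\bar x)$ from the twins $\bar x$ of the predecessors, and this function is again isotone and nonexpansive. A change of sign then amounts to an exchange of twins.

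Say that a node *decides* a statement at level $\theta$ if its value is at least $H_\theta$ when the statement is true, and at most $-H_\theta$ when it is false. A decision at one level is also a decision at every later level. Minimum, maximum, and change of sign act on decisions as conjunction, disjunction, and negation. Moreover, as in Kleene's three-valued logic, if $x$ decides $A$, and $y$ decides $B$ *whenever $A$ is true*, then $\min(x,y)$ decides "$A$ and $B$."

(1) Sort the components $s_\alpha$ of the flag registers in column $j$, and let $V_{\theta j}$ be the $\theta$-th smallest. By Ajtai, Komlós, and Szemerédi (1983), $a$ numbers can be sorted by $O(a\log a)$ minima and maxima in depth $O(\log a)$.

Among these components, $-H_\theta$ occurs exactly once for each stage $\theta<\theta_j$, and all other components equal $H_{\theta_j}$. Thus $V_{\theta j}=-H_\theta$ for $\theta<\theta_j$, and $V_{\theta j}=H_{\theta_j}\geq H_\theta$ for $\theta\geq\theta_j$. In other words, $V_{\theta j}$ decides "$\theta_j\leq\theta$" at level $\theta$. It follows that

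$$E_{1j}=V_{1j},\qquad E_{\theta j}=\min(V_{\theta j},-V_{\theta-1,j}),\quad\theta>1,$$

decide "$j=j_\theta$" at level $\theta$.

(2) Let $\alpha(j,r)$ be the code register in column $j$ and row $r$. If $j=j_\theta$, its component of the signature is $\xi(\theta,\alpha(j,r))H_\theta$. Hence

$$\max_j\,\min(E_{\theta j},s_{\alpha(j,r)})$$

decides at level $\theta$ whether the $r$-th sign of the word $c$ in Definition 3.1(b) is positive. Balanced Boolean circuits applied to these decisions decide the $g$ digits of $Pc$. Comparing these digits with fixed ones, we obtain nodes $R_{\theta jr}$ which decide "$r=r_{\theta j}$" at level $\theta$.

(3) Let $\alpha$ be a register in column $j$ and row $r$, and set

$$U^+_{\theta\alpha}=\min(E_{\theta j},s_\alpha),\qquad
U^-_{\theta\alpha}=\begin{cases}\min(E_{\theta j},-s_\alpha)&\text{for a code register,}\\ \min(-V_{\theta j},R_{\theta jr})&\text{for a flag register.}\end{cases}$$

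We claim that $U^\pm_{\theta\alpha}$ decides "$s_\alpha=\pm H_\theta$" at level $\theta$. For a code register this holds because $|s_\alpha|=H_\theta$ exactly when $j=j_\theta$. For a flag register, $s_\alpha=H_\theta$ requires $j=j_\theta$, and in that case $s_\alpha$ is either $H_\theta$ or $-H_{\theta'}$ with $\theta'<\theta$. Finally, a flag register has $s_\alpha=-H_\theta$ exactly when $\theta<\theta_j$ and $r=r_{\theta j}$. This proves the claim.

The function $\chi_\theta(t)=\min(2H_\theta,\max(0,t+H_\theta))$ is isotone and nonexpansive. It turns a decision at level $\theta$ into $2H_\theta$ or $0$. Therefore

$$u_\alpha=\max_\theta\chi_\theta(U^+_{\theta\alpha}),\qquad v_\alpha=-\max_\theta\chi_\theta(U^-_{\theta\alpha})$$

satisfy (4.2). All values lie in $[-2H_1,2H_1]=[-1,1]$.

(4) Sorting takes $O(ma\log a)$ nodes. The digits of the words $Pc$ take $O(mga)$, the comparisons take $O(m^2a\log a)$, and everything else takes $O(m^2a)$. By (3.1) the total is $O(a^2m)$. With balanced trees for the long maxima and minima, the depth is $O(\log a)=O(\log m)$. ∎

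We now close the circuit into a system of equations. Introduce variables $y_{\alpha l}$ and $\bar y_{\alpha l}$ for $l=1,\dots,L$. Replace the inputs $s_\alpha$ and $-s_\alpha$ by binary trees which compute $\max_ly_{\alpha l}$ and $\min_l\bar y_{\alpha l}$, respectively. Call the result the *extended circuit*, and let $D$ bound its depth. In what follows it may be replaced by any circuit with the same inputs that has the properties in Lemma 4.1 whenever these maxima and minima equal $s_\alpha$ and $-s_\alpha$. Such a circuit may have up to $w$ predecessors per node.

Let $\sigma$ be either $1$ or $q$, assume that $\rho=q\sigma^D\geq3/4$, and set

$$p=2\rho-1,\qquad\beta=\rho^{-1}-1. \tag{4.3}$$

Let $\varphi_{\alpha l}$ be the continuous, piecewise linear function with the knots

$$\varphi_{\alpha l}(0)=0,\qquad\varphi_{\alpha l}(H_\theta)=\beta\,\zeta(\theta,\alpha,l)H_\theta,\quad\theta=1,\dots,m,$$

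which is constant to the left of $0$ and to the right of $H_1$. Its slopes have modulus at most $\beta(1+p)/(1-p)=1$. Hence

$$h_{\alpha l}(u,v)=\rho\left[\frac{u+v}2+\varphi_{\alpha l}\Big(\frac{u-v}2\Big)\right] \tag{4.4}$$

is isotone and has Lipschitz constant $\rho$. To the equations of the extended circuit we add

$$y_{\alpha l}=h_{\alpha l}(u_\alpha,v_\alpha),\qquad\bar y_{\alpha l}=-h_{\alpha l}(-\bar u_\alpha,-\bar v_\alpha), \tag{4.5}$$

where $\bar u_\alpha$ and $\bar v_\alpha$ are the nodes designated for $-u_\alpha$ and $-v_\alpha$.

As the unknown $x_i$ of a node of depth $\nu$ we take $\sigma^\nu$ times its value. The equations (4.5) are numbered first, and the others follow in order of increasing depth. The resulting system $x=Tx$ is called a *block*. Only the equations (4.5) depend on the table.

**LEMMA 4.2.** *Let $0<\epsilon\leq1/4$, and suppose that*

$$\rho=q\sigma^D\geq3/4,\qquad16m(1-\rho)\leq\log(1/\epsilon). \tag{4.6}$$

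*Form a system of $n$ equations from $B$ blocks with independent random signs $\zeta$, together with any number of equations $x_i=0$. It belongs to $\mathscr G_w(n,q)$, and for $\sigma=q$ to $\mathscr D_w(n,q)$. On this random system, every method for a class containing all its realizations makes an expected number of at least $Bam^2L/3360$ evaluations.*

*Proof.* (1) In the scaled unknowns, the right sides of (4.5) have Lipschitz constant at most $\rho\sigma^{-D}=q$. All other right sides have Lipschitz constant $\sigma$, because depth increases along every link. Thus for $\sigma=q$ the mapping $T$ has Lipschitz constant $q$.

For either value of $\sigma$, a sweep first updates the variables in (4.5), and thereby reduces differences by the factor $q$. Each remaining variable is then a nonexpansive function of variables already updated. Hence every $G_z$ has Lipschitz constant $q$.

(2) We exhibit the solution of a block. Let $s$ be the signature of its table, and set

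$$y_{\alpha l}=\rho\,[s_\alpha+\varphi_{\alpha l}(|s_\alpha|)],\qquad\bar y_{\alpha l}=-y_{\alpha l}. \tag{4.7}$$

By (3.3) and (4.1) we have $\max_l\varphi_{\alpha l}(|s_\alpha|)=\beta s_\alpha$. Since $\rho(1+\beta)=1$, it follows that

$$\max_ly_{\alpha l}=s_\alpha,\qquad\min_l\bar y_{\alpha l}=-s_\alpha.$$

Give every other node the value that the circuit computes from these inputs. By (4.2), $(u_\alpha+v_\alpha)/2=s_\alpha$ and $(u_\alpha-v_\alpha)/2=|s_\alpha|$. Thus (4.5) reduces to (4.7), and we have found the unique solution. Since $|y_{\alpha l}|\leq|s_\alpha|$, Lemma 4.1 also gives $\|x^*\|\leq1$.

(3) Because $p\geq1/2$, we have $p\geq\exp(-2(1-p))=\exp(-4(1-\rho))$, and (4.6) gives $p^m\geq\epsilon^{1/4}$. At the solution, the unknown belonging to $E_{\theta j}$ therefore has modulus at least

$$\sigma^DH_m\geq\tfrac38\,\epsilon^{1/4}>\epsilon.$$

Its sign tells whether $j=j_\theta$. Hence any point within $\epsilon$ of $x^*$ determines $(j_1,\dots,j_m)$ in every block.

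The germ of $\varphi_{\alpha l}$ at any point depends on at most three signs $\zeta$. Fix one block, and regard the data of the others as part of the method's random choices. We obtain a procedure as in Theorem 3.3 which reads at most three signs for each evaluation in this block. The expected number of these evaluations is thus at least $am^2L/3360$, and we sum over the blocks. ∎

We can now prove the main result.

**THEOREM 4.3.** *There is an absolute constant $c>0$ with the following property. Let $3/4\leq q<1$, $0<\epsilon\leq1/4$, $w\geq2$, and $n\geq2$, and let $k$ be given by* (1.3). *Then*

$$\operatorname{cost}(\mathscr G_w(n,q),\epsilon)\geq c\,n\min\big\{k,\ (n/\log^2n)^{1/3}\big\}. \tag{4.8}$$

*If $n\geq k^3\log^2k$, then*

$$c\,nk\leq\operatorname{cost}(\mathscr G_w(n,q),\epsilon)\leq n\lceil k\rceil, \tag{4.9}$$

*and the upper bound is achieved by the Gauss–Seidel process.*

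*Proof.* Let $\mu$ be the minimum in (4.8), and set $m=\lfloor c_1\mu\rfloor$ with a small absolute constant $c_1\leq1/16$. If $m<20$, then $\mu$ is bounded, and Lemma 2.4 gives (4.8).

Otherwise take $\sigma=1$ and $L=a$. Then $\rho=q$, and (4.6) holds. There are $4am$ registers, so a block has

$$n_0=O(a^2m)=O(m^3\log^2m)$$

unknowns. For small $c_1$ this is at most $n$, and we use $B=\lfloor n/n_0\rfloor\geq n/(2n_0)$ blocks. By Lemma 4.2 the cost is at least $na^2m^2/(6720\,n_0)$, which is at least a constant multiple of $nm$. This proves (4.8).

If $n\geq k^3\log^2k$, then $\mu$ is at least a constant multiple of $k$. After decreasing $c$ if necessary, we obtain (4.9) from (4.8) and Lemma 2.4. ∎

In particular, if $q$ is close enough to one, then even the accuracy $\epsilon=1/4$ requires $n^{4/3-o(1)}$ evaluations. The proof shows also that the bounds persist when the method is told everything about the system except the scalar functions $\varphi_{\alpha l}$.

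For diagonally dominant systems, every node of the circuit must contract, and so the depth enters the estimate.

**THEOREM 4.4.** *There are absolute constants $c,c_0>0$ with the following property. Let $3/4\leq q<1$, $0<\epsilon\leq1/4$, $w\geq2$, and $n\geq k^3\log^2k$. Set $\lambda=1+\log k/\log w$, and assume that $(1-q)\lambda\leq c_0$. Then*

$$c\,nk/\lambda\leq\operatorname{cost}(\mathscr D_w(n,q),\epsilon)\leq n\lceil k\rceil,$$

*and the upper bound is achieved by both the Jacobi and the Gauss–Seidel process.*

*Proof.* The upper bound follows as in Lemma 2.4. For the lower bound, set $m=\lfloor c_1k/\lambda\rfloor$ with a small absolute constant $c_1$. As before, we may assume that $m\geq20$. With $L=a$, the extended circuit has depth $O(\log k)$.

Let $b=\lfloor\log_2w\rfloor$. By repeated substitution, express each node in terms of the nodes reached by going back $b$ links, stopping earlier at inputs. Each node then has at most $w$ predecessors, and no value is changed. The depth becomes $D=O(1+(\log k)/b)=O(\lambda)$.

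Take $\sigma=q$. Then

$$1-\rho\leq(D+1)(1-q)=O(\lambda(1-q)),$$

so (4.6) holds when $c_0$ and $c_1$ are small. As in the preceding proof, Lemma 4.2 gives a cost of at least a constant multiple of $nm$. ∎

Thus, under these assumptions, the Jacobi process is optimal to within a factor $O(\log k)$ for $w=2$. It is optimal to within a constant factor as soon as $w$ is at least a fixed positive power of $k$.

## 5. DIFFERENCE EQUATIONS ON LATTICES

The networks of Section 4 have no geometric structure. We now show that a large part of the lower bound survives when each equation involves only neighboring points of a lattice.

**DEFINITION 5.1.** The class $\mathscr L(d,N,q)$ consists of the mappings in $\mathscr D_2(N^d,q)$ whose unknowns are indexed by $\{1,\dots,N\}^d$ and for which each $t_i$ depends only on lattice neighbors of the point $i$.

With $\kappa=1/(1-q)$, relaxation reaches a fixed accuracy on this class in $O(N^d\kappa)$ evaluations.

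**THEOREM 5.2.** *For $d\geq3$ and $\eta>0$ there is a constant $c=c(d,\eta)>0$ such that*

$$\operatorname{cost}(\mathscr L(d,N,q),1/4)\geq c\,N^d\,\kappa^{\,1-3/(d+2)-\eta}$$

*whenever $\kappa\geq4$ and $N\geq\kappa^{3/(d+2)}$.*

*Proof.* Constants may depend on $d$ and $\eta$. We may assume that $\eta<1/5$. We may also assume that $\kappa$ is large, since the examples in Lemma 2.4 belong to $\mathscr L(d,N,q)$. Set

$$m=\lfloor\kappa^{(d-1)/(d+2)-\eta}\rfloor.$$

(1) Begin with the network of a block with $L=a$. Insert binary trees of copying nodes, so that no node has more than two successors. There are still $O(a^2m)$ nodes, and the depth of the extended circuit is $O(\log^2m)$. Let $W$ be the least integer for which $W^{d-1}$ is at least the number of nodes, and place the nodes at distinct points of $\{1,\dots,W\}^{d-1}\times\{0\}$.

Divide the links into a bounded number of classes, in each of which the tails are distinct and the heads are distinct. Every permutation of $\{1,\dots,W\}^{d-1}$ can be carried out in $O(W)$ rounds of disjoint exchanges of neighbors [Alon, Chung, and Graham (1994)]. Route each class in this way, using the number of the round as the last coordinate, and let each link descend vertically to its head at the end. Every link becomes a path of $O(W)$ copying nodes, and each lattice point is used a bounded number of times.

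(2) Replace each node $y_{\alpha l}$ by $W$ nodes of the same kind, placed at the $W$ lattice points below it. Two chains of copying nodes carry $u_\alpha$ and $v_\alpha$ down to them, and a third chain forms their maximum on the way up. Treat $\bar y_{\alpha l}$ in the same way, with minima. This gives a block with $L=aW$.

At this stage each lattice point carries boundedly many nodes, each node has at most four links, and every link joins nodes at equal or adjacent points. Replace each lattice point by a cube of sufficiently large constant side. Since $d\geq3$, the boundedly many connections in each cube can be drawn as disjoint lattice paths, which we fill with copying nodes. At unused points put $t_i=0$. We obtain a nearest-neighbor block in a cube of side $O(W)$, whose extended circuit has depth $D=O(W\log^2m)$.

(3) Since $W=O((m^3\log^2m)^{1/(d-1)})$, the choice of $m$ gives

$$W=o(\kappa^{3/(d+2)}),\qquad mD=o(\kappa)\qquad\text{as }\kappa\to\infty.$$

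By the first relation, the lattice holds at least a constant multiple of $(N/W)^d$ disjoint blocks. By the second, (4.6) holds with $\sigma=q$ and $\epsilon=1/4$. In this case $T$ is a contraction, so the numbering of the unknowns is immaterial.

By Lemma 4.2, each block requires $a^2m^2W/3360$ evaluations. Because $W^{d-1}=O(a^2m)$, this is at least a constant multiple of $mW^d$. The total is therefore at least a constant multiple of $mN^d$. ∎

Values of $\kappa$ of order $N$ and $N^2$ are typical of monotone discretizations of first- and second-order equations with a zero-order term. For $d=3$ and $\kappa=N$ the theorem gives the order $N^{17/5-\eta}$, against $N^4$ for relaxation. For $d\geq4$ and $\kappa=N^2$ it gives $N^{d+2-6/(d+2)-2\eta}$, against $N^{d+2}$. Definition 5.1 requires neither uniform ellipticity nor smooth dependence on the lattice point, and no claim is made here for schemes with these additional properties.

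Three questions remain open. We do not know whether the factor $\lambda$ in Theorem 4.4 is necessary, nor how far the condition $n\geq k^3\log^2k$ can be relaxed. Finally, our examples satisfy the response condition, and the construction does not settle the cost of conservative network flows, which fall under the influence condition of Rheinboldt (1970).

## References

S. Aaronson, S. Ben-David, and R. Kothari (2016), Separations in query complexity using cheat sheets, *Proc. 48th ACM Symp. Theory of Computing*.

M. Ajtai, J. Komlós, and E. Szemerédi (1983), Sorting in $c\log n$ parallel steps, *Combinatorica* **3**, 1–19.

M. Akian and S. Detournay (2012), Multigrid methods for two-player zero-sum stochastic games, *Numer. Linear Algebra Appl.* **19**; arXiv:1107.1653.

N. Alon, F. Chung, and R. Graham (1994), Routing permutations on graphs via matchings, *SIAM J. Discrete Math.* **7**, 513–530.

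A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, and J. Smotrovs (2017), Separations in query complexity based on pointer functions, *J. ACM* **64**.

L. Bers (1953), On mildly nonlinear partial difference equations of elliptic type, *J. Res. Nat. Bur. Stand.* **51**, 229–236.

X. Chen, Y. Li, and M. Yannakakis (2024), Computing a fixed point of contraction maps in polynomial queries, *Proc. 56th ACM Symp. Theory of Computing*.

S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye (2022), Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.

R. Duffin (1948), Nonlinear networks IIb, *Bull. Amer. Math. Soc.* **54**, 119–127.

M. Göös, T. Pitassi, and T. Watson (2015), Deterministic communication vs. partition number, *Proc. 56th IEEE Symp. Foundations of Computer Science*.

V. Goyal and J. Grand-Clément (2023), A first-order approach to accelerated value iteration, *Operations Res.* **71**.

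R. Kothari, D. Racicot-Desloges, and M. Santha (2015), Separating decision tree complexity from subcube partition complexity, arXiv:1504.01339.

J. Lee and E. Ryu (2023), Accelerating value iteration with anchoring, arXiv:2305.16569.

Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps (2026), preprint, arXiv:2612.31196.

L. Ozarow and A. Wyner (1984), Wire-tap channel II, *AT&T Bell Lab. Tech. J.* **63**, 2135–2157.

W. Rheinboldt (1970), On $M$-functions and their application to nonlinear Gauss–Seidel iterations and to network flows, *J. Math. Anal. Appl.* **32**, 274–307.

S. Schechter (1962), Iteration methods for nonlinear problems, *Trans. Amer. Math. Soc.* **104**, 179–189.

K. Sikorski (2001), "Optimal Solution of Nonlinear Equations," Oxford University Press, New York.
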